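\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{mdframed}
\usepackage{fullpage,palatino}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mean}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}

\title{Distributed Mean Testing without Gaussianity:\\ moments, messages, and coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
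\maketitle

\begin{abstract}
Each of $n$ users draws samples from a distribution on $\R^d$ and sends a short message to a referee, who must decide whether the mean is zero or has norm at least $\eps$. The users share $s$ random bits. Canonne and Nimitt gave protocols for this task when the distribution is Gaussian with identity covariance. We remove that assumption, improve their bounds, and prove matching lower bounds. If the noise has an unknown distribution with bounded directional moments of some order $q>2$, and each user holds one sample and sends $\ell\le d$ bits, then $\Theta_q\big(\frac{d}{\ell\eps^2}\sqrt{\max(d/2^s,\ell)}\big)$ users are necessary and sufficient. We extend this characterization to unequal sample sizes and message lengths. If only the covariance is bounded, the answer changes: with private or with public coins, $\ell$ bits are worth $\log(1+2^\ell/\log(2/\eps))$ bits, up to constant factors.
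\end{abstract}

\section{Introduction}
Suppose that you look after a few thousand battery-powered sensors scattered over a glacier, and must raise an alarm if the ice starts to move. Each sensor can radio a handful of bits per day, and a short random seed is all they have in common. If the measurement noise were standard Gaussian, you could ask every sensor for the signs of a few linear measurements, and check whether these look like fair coin flips. But the noise comes from wind, meltwater and falling rock. It is skewed, so the signs are biased even when nothing is happening. It has heavy tails, so rare readings cannot be ignored. And nobody has told you its distribution.
\begin{mdframed}\itshape
What resources does distributed detection require, when all that is known about the noise is a bound on its moments?
\end{mdframed}

\paragraph{Problem Statement.}
For $q\in[2,4]$, let $\cP_q$ consist of the distributions of random vectors $X\in\R^d$, with arbitrary mean $\mean$, such that
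\[
\operatorname{Cov}(X)\preceq\I_d,\qquad \E|\langle u,X-\mean\rangle|^q\le3\quad\text{for all unit vectors }u.
\]
Each $\cP_q$ contains every Gaussian $\cG(\mean,\Sigma)$ with $\Sigma\preceq\I_d$. The largest class, $\cP_2$, consists of all distributions with covariance at most $\I_d$.

User $k\in[n]$ receives $m_k\ge1$ independent samples from one unknown $P\in\cP_q$. From these samples, private coins, and a shared uniform seed of $s\ge0$ bits, it computes a message of $\ell_k\ge1$ bits. Given $\eps\in(0,1]$, a protocol \emph{tests $\cP_q$} if, for every $P\in\cP_q$, the referee accepts with probability at least $9/10$ when $\mean=\bm0$, and rejects with probability at least $9/10$ when $\|\mean\|\ge\eps$. Both hypotheses are therefore composite. In our protocols the referee sees only the messages, while our lower bounds hold even if it also sees the seed. When $m_k=1$ and $\ell_k=\ell$ for all $k$, the least feasible $n$ is called the \emph{sample complexity}.

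\paragraph{Our results.}
For $P=\cG(\mean,\I_d)$, Canonne and Nimitt \cite[Theorem 1.1]{CN26} bound the sample complexity by $O\big(\frac{d}{\ell\eps^2}\sqrt{\max(d/2^{\Theta(s)},\ell)}\big)$, where their proof gives the exponent $\lfloor s/28\rfloor$. Our first theorem obtains a smaller bound from a weaker hypothesis, and shows that it is optimal.

\begin{theorem}[Limited public coin, unknown noise]\label{thm:main}
Fix $q\in(2,4]$. For all $\ell\in[d]$, $s\ge0$ and $\eps\in(0,1]$, the sample complexity of testing $\cP_q$ is
\[
\Theta_q\left(\frac{d}{\ell\eps^2}\cdot\sqrt{\max\left(\frac d{2^s},\ell\right)}\right).
\]
The lower bound holds already for Gaussians whose covariance is within $O(\eps^2/d)$ of $\I_d$ in operator norm.
\end{theorem}

At $s=\log(d/\ell)$, this saves a factor $(d/\ell)^{27/56}$ over the bound proved in \cite{CN26}. The lower bound is not a consequence of lower bounds for $\cG(\mean,\I_d)$, since it is false in that model: there, $O(d/\eps^4)$ one-bit users suffice without shared randomness \cite{SVZ23}. For constant $\eps$ and $\ell$, an uncertainty of order $1/d$ in the covariance thus raises the private-coin complexity from $d$ to $d^{3/2}$.

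At $q=2$ the theorem fails. To say what replaces it, define (logarithms are binary)
\[
\lambda(\ell,J):=\min\left(d,\log\left(1+\frac{2^\ell}{J}\right)\right),\qquad
\mathsf N(\lambda):=\frac{d}{\lambda\eps^2}\sqrt{\max\left(\frac d{2^s},\lambda,1\right)},\qquad
J_\eps:=\log\frac2\eps .
\]
Let $s^*:=s$ if $s<2\log d$, and $s^*:=0$ otherwise.

\begin{theorem}[Finite variance]\label{thm:var}
For all $\ell\ge1$, $s\ge0$ and $\eps\in(0,1]$, the sample complexity of testing $\cP_2$ is
\[
\Omega\big(\mathsf N(\lambda(\ell,J_\eps))\big)\qquad\text{and}\qquad O\big(\mathsf N(\lambda(\ell,J_\eps+s^*))\big).
\]
The two bounds match if $s=O(J_\eps)$, or $s\ge2\log d$, or $\ell\ge2\log\log(4d)$. In particular, they match for private coins and for public coins.
\end{theorem}

With one-bit messages, the complexity is $\Theta(d^{3/2}J_\eps/\eps^2)$ for private coins and $\Theta(dJ_\eps/\eps^2)$ for public coins. More generally, it falls like $2^{-\ell}$ until $\ell$ reaches $\log J_\eps$. From there on it behaves as in Theorem~\ref{thm:main}, with $\log J_\eps$ bits deducted from each message.

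Finally, we allow the users to differ. For positive vectors $\bm m,\bm\lambda$, put
\[
\Phi(\bm m,\bm\lambda):=\sum_{i\ge d/2^s}\left(\sum_{k=1}^n m_k\min\left(1,\frac{\lambda_k}{i}\right)\right)^2,
\]
where $i$ ranges over integers.

\begin{theorem}[Heterogeneous users]\label{thm:all}
Fix $q\in(2,4]$. There are constants $C_q,c>0$ such that the following holds whenever $\ell_k\in[d]$ and $m_k\le\eps^{-2}$ for all $k$. Let
\[
\Psi:=\frac{\Phi(\bm m,\bm\ell)}{d^2}+\frac1d\sum_{k=1}^n m_k(m_k-1).
\]
If $\Psi\ge C_q/\eps^4$, some protocol tests $\cP_q$. If $\Psi\le c/\eps^4$, none does.
\end{theorem}

Up to constants, this contains the general sufficient condition of \cite[Theorem 1.4]{CN26}, which also uses $O(\eps^{-2})$ samples per user (Remark~\ref{rem:compare}). Theorem~\ref{thm:vargen} is a heterogeneous version for $q=2$.

We leave two cases of $q=2$ open. Outside the three ranges listed in Theorem~\ref{thm:var}, our bounds can differ by a factor $O(\log d)$. With several samples per user, we give only a sufficient condition. We also note that the fixed matrices used by our protocols come from the probabilistic method, whereas the transform of \cite{CN26} is explicit.

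\paragraph{Related work.}
For $\cG(\mean,\I_d)$, Acharya, Canonne and Tyagi \cite{ACT20} gave protocols with $O(d^{3/2}/(\ell\eps^2))$ users for private coins and $O(d/(\sqrt\ell\eps^2))$ users for public coins. Szab\'o, Vuursteen and van Zanten \cite{SVZ23} proved that in each case the optimum is the smaller of this bound and $d/\eps^4$. The model with a short seed and unequal users is due to \cite{CN26}. All these protocols compare the messages with a known null distribution, which we do not have. Mean testing under directional moment bounds is studied in \cite{WOG26} for truncated data, without communication constraints.

On the side of heavy tails, the closest work is that of Lau and Scarlett \cite{LS26a} on \emph{estimating} a scalar mean from one-bit messages; see \cite{LS26b,Miao26} for non-adaptive protocols. They allocate users to dyadic scales, and prove that finite variance costs a factor $\log(1/\eps)$ which disappears for $q>2$. We borrow the allocation to scales. Theorem~\ref{thm:var} shows what their logarithm becomes for testing, in any dimension and at any message length.

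On the side of limited randomness, \cite{ACHST20} found the optimal tradeoff for identity testing of discrete distributions. From that work we take the idea of placing the perturbation in a subspace that is hard for all seeds at once, within the chi-square method of \cite{ACT20a}. Hermite expansions and hypercontractivity have been used for communication lower bounds in \cite{DH22}.

Our protocol also uses several familiar devices: randomized rounding to a lattice \cite{AGLTV17,SYKM17}, splitting an alphabet among users \cite{ACT20b}, inner products of independent samples as test statistics \cite{CQ10}, and random almost Euclidean sections \cite{Kas77,FLM77}.

\section{Preliminaries}
\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for moment norms. The relation $a\lesssim b$ means $a=O(b)$. We set $\bar\ell:=\min(\ell,d)$. By concavity of the logarithm, for $1\le J\le J'$,
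\begin{equation}\label{eq:lambda}
\frac J{J'}\lambda(\ell,J)\le\lambda(\ell,J')\le\lambda(\ell,J),\qquad \bar\ell\le\lambda(\ell,1)\le2\bar\ell .
\end{equation}

\paragraph{Simplification.}
In the upper bounds we assume $s\le\lceil2\log d\rceil$. Ignoring any further seed bits changes neither $\Phi$ nor $s^*$. The seed is then a uniform element $r$ of $[S]$, where $S:=2^s\le2d^2$.

\medskip
The function $\Phi$ is nondecreasing in each entry. Multiplying $\bm m$ or $\bm\lambda$ by $t\ge1$ multiplies it by at most $t^2$. Three further properties are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] If $m_k=1$ and $\lambda_k=\lambda$ for all $k$, then $\Phi=\Theta\big(n^2\lambda^2/\max(d/2^s,\lambda,1)\big)$.
\item[(b)] For every integer $L\ge\max(d/2^s,\max_k\lambda_k)$, we have $\sum_km_k\lambda_k\le\sqrt{L\Phi}$.
\item[(c)] Suppose that every $\lambda_k$ lies in $2^{\mathbb Z}$. Let $D$ be the least power of two that is at least $\max(1,d/2^s)$, and let $M_L$ be the sum of $m_k\lambda_k$ over the $k$ with $\max(D,\lambda_k)=L$. Then $\Phi\lesssim\sum_LM_L^2/L$.
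\end{enumerate}
\end{lemma}

\begin{lemma}[Averages]\label{lem:avg}
If $\bar X$ is the average of $m$ independent samples from $P\in\cP_q$, then $\|\langle u,\bar X-\mean\rangle\|_{L^q}\le5\|u\|/\sqrt m$ for all $u$.
\end{lemma}
\begin{proof}
Let $\|u\|=1$ and $\xi_i=\langle u,X_i-\mean\rangle$. Symmetrization, Khintchine's inequality (with $q\le4$) and Minkowski's inequality give
$\|\sum_i\xi_i\|_{L^q}\le2\cdot3^{1/4}\|\sum_i\xi_i^2\|_{L^{q/2}}^{1/2}\le2\cdot3^{3/4}\sqrt m$.
\end{proof}

\paragraph{Hermite expansions.}
Let $\cH_a$ be the span of the Hermite polynomials of total degree $a$ in $L^2(\cG(\bm0,\I_d))$. It has dimension $\binom{d+a-1}a\le d^a$. Write $f^{(a)}$ for the component of $f$ in $\cH_a$. For an orthogonal projection $\Pi$ of $\R^d$, conditional expectation given $\Pi z$ acts on $\cH_a$ as an orthogonal projection $\Pi_a$. Under the identification $\cH_1=\R^d$ we have $\Pi_1=\Pi$.

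\begin{lemma}[Mehler's formula and hypercontractivity; see {\cite[Chapters 4--5]{Jan97}}]\label{lem:herm}
Let $f\in L^2(\cG(\bm0,\I_d))$.
\begin{enumerate}
\item[(a)] If $0\le t<1$, $g\sim\cG(\bm0,\I_d)$, and $Z\sim\cG(t\Pi g,\I_d-t^2\Pi)$ given $g$, then $\E[f(Z)\mid g]=\sum_{a\ge0}t^a(\Pi_af^{(a)})(g)$.
\item[(b)] For $0<\delta\le1$, we have $\sum_a\delta^a\|f^{(a)}\|_{L^2}^2\le\|f\|_{L^{1+\delta}}^2$.
\item[(c)] If $f$ is a polynomial of degree $a$ and $t\ge1$, then $\|f\|_{L^t}\le t^{a/2}\|f\|_{L^2}$.
\end{enumerate}
\end{lemma}

\section{Sketching and Multiscale Quantization}
Our protocols rest on two primitives. The first is linear and has two stages. A matrix $A_r$, selected by the seed, reduces the dimension to $O(L)$, where $L$ may be as small as $d/2^s$. Then a matrix $U_i$, selected by the identity of the user, spreads the result over its coordinates. The second stage costs no shared randomness, and will let us avoid a factor $\log d$ in the private-coin case of Theorem~\ref{thm:var}.

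\begin{lemma}[$(d,L)$-sketch]\label{lem:sketch}
There are absolute constants $C_1$, a power of two, and $C_2$ with the following property. Let $L$ be an integer with $d/S\le L\le2d$, and put $L_1=C_1L$, $L_2=C_1^2L$ and $\kappa=\lceil L^{1/4}\rceil$. There exist $A_1,\dots,A_S\in\R^{L_1\times d}$ of norm at most $C_2$, and $U_1,\dots,U_\kappa\in\R^{L_2\times L_1}$ with all singular values in $[1/2,2]$, such that for every $x\in\R^d$:
\begin{enumerate}
\item[(a)] $\Pr_r\big[\frac dL\|A_rx\|^2\ge\|x\|^2\big]\ge\frac{199}{200}$ and $\E_r\big[\frac dL\|A_rx\|^2\big]\le C_2\|x\|^2$;
\item[(b)] if $Z$ is a uniformly chosen coordinate of $U_iA_rx$, with $r$ and $i$ uniform, then
\[
\E Z^2\lesssim\|x\|^2/d,\qquad \E|Z|^{5/2}\lesssim2^{s^*/4}\big(\|x\|^2/d\big)^{5/4}.
\]
\end{enumerate}
\end{lemma}
Gaussian matrices have these properties, as we verify in Appendix~\ref{app}.

The second primitive replaces the transmission of signs. A group of users produces an \emph{unbiased} estimate of a mean in $\R^b$, even though the range of the data is too wide for any one message to describe. For $J\ge1$ and $t\ge0$, let
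\[
\psi_J(t):=(1+t^2)\big(1+\log(1+t)/J\big)^4 .
\]
We will use the bounds
\begin{equation}\label{eq:psi}
\psi_1(t)\lesssim_q1+t^q\quad(q>2),\qquad\qquad\psi_J(t)\lesssim1+t^2+2^{-J/2}t^{5/2}.
\end{equation}
The second follows from $(1+u/J)^4\le(2+(u-J)_+)^4\lesssim1+2^{(u-J)/2}$, with $u=\log(1+t)$.

\begin{lemma}[Multiscale quantizer]\label{lem:quant}
Let $N$ users hold independent copies of a random vector $w\in\R^b$ with $\|w\|\le2^{j_{\max}}\sqrt b$, where $j_{\max}\ge0$ is an integer. Let each user send one of $K+1$ symbols. Suppose that $J\ge1$ and $\theta\in(0,1]$ satisfy
\[
K\ge\theta J2^{4b},\qquad N\theta\ge2(1+j_{\max})^2 .
\]
Then a private-coin protocol, which does not depend on the law of $w$, gives an unbiased estimate of $\E w$ whose covariance $\Sigma$ satisfies
\[
\|\Sigma\|_F^2\lesssim\frac b{(N\theta)^2}\,\big(1+\|\E ww^\top\|\big)\,\E\psi_J\big(\|w\|/\sqrt b\big).
\]
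\end{lemma}
\begin{proof}
Let the \emph{scale} $j$ of $w$ be the least nonnegative integer with $\|w\|\le2^j\sqrt b$. Round the coordinates of $w/2^j$ to adjacent integers, independently and without bias, to get $z\in\mathbb Z^b$. Call $(j,z)$ the user's \emph{word}. Since $\|z\|_1\le2b$, there are at most $2^b\binom{3b}b\le2^{4b}$ words of each scale.

Put $\omega_j=(1+j/J)^2$ and $N_j=\lfloor N\theta/(2\omega_j)\rfloor$. For $j\le j_{\max}$, the hypothesis on $N$ gives $N\theta/(4\omega_j)\le N_j\le N$. Make a list in which each word of scale $j\le j_{\max}$ appears $N_j$ consecutive times. As $\sum_{j\ge0}1/\omega_j\le2J$, the list has length at most $2^{4b}N\theta J\le NK$. Deal it to the users cyclically. No user receives more than $K$ words, or the same word twice.

A user whose own word is among those dealt to it sends the index of that word. Otherwise it sends a blank symbol. The referee adds up $2^jz/N_j$ over all reported words $(j,z)$. Each word of scale $j$ was dealt to exactly $N_j$ users, so the sum has mean $\E[2^jz]=\E w$. Bounding the covariance of each user's contribution by its second moment, we get
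\[
\Sigma\preceq\E\left[\frac{4^jzz^\top}{N_j}\right]\preceq\frac4{N\theta}\E\big[\omega_j(ww^\top+4^j\I_b)\big].
\]
Let $(w',j')$ be an independent copy of $(w,j)$. Using $2\omega_j\omega_{j'}\le\omega_j^2+\omega_{j'}^2$,
\[
\|\E[\omega_jww^\top]\|_F^2=\E[\omega_j\omega_{j'}\langle w,w'\rangle^2]\le\E[\omega_j^2\langle w,w'\rangle^2]\le b\,\|\E ww^\top\|\,\E[\omega_j^24^j].
\]
By Cauchy--Schwarz, $\|\E[\omega_j4^j]\I_b\|_F^2\le b\,\E[4^j]\,\E[\omega_j^24^j]$. Finally, with $t=\|w\|/\sqrt b$ we have $2^j\le\max(1,2t)$. Hence $\E4^j\le1+4\|\E ww^\top\|$ and $\omega_j^24^j\lesssim\psi_J(t)$.
\end{proof}

\section{A protocol for unknown noise}
All our upper bounds come from the next statement. In it, each user has already summarized its data in a single vector.

\begin{proposition}\label{prop:upper}
Fix $q\in[2,4]$ and $\beta\ge1$. Let the users hold independent vectors $V_1,\dots,V_n\in\R^d$ with a common mean $\mean$, and have known weights $m_k\in[1,\eps^{-2}]$ that are powers of two. Assume that users of equal weight have identically distributed vectors, and that
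\[
\|\langle u,V_k-\mean\rangle\|_{L^q}\le\beta\|u\|/\sqrt{m_k}\qquad\text{for all }u,k .
\]
Let $J(m)=1$ if $q>2$, and $J(m)=\log\frac2{\eps\sqrt m}+s^*$ if $q=2$. Put $\lambda_k=\lambda(\ell_k,J(m_k))$. If $\Phi(\bm m,\bm\lambda)\ge Cd^2/\eps^4$ for a large enough $C=C(q,\beta)$, then some protocol distinguishes $\mean=\bm0$ from $\|\mean\|\ge\eps$ with error at most $1/20$.
\end{proposition}

\begin{proof}
Implicit constants may depend on $q$ and $\beta$, but not on $C$. Round each $\lambda_k$ down to an element of $2^{\mathbb Z}$, which divides $\Phi$ by at most $4$. Set aside one user of maximal weight $m^*$ as a \emph{guard}. Sort the others into \emph{types} $\tau=(m,\lambda)$ according to the pair $(m_k,\lambda_k)$. A type with $n_\tau$ users has \emph{mass} $M_\tau=n_\tau m\lambda$ and \emph{level} $L=\max(D,\lambda)$, with $D$ as in Lemma~\ref{lem:phi}(c). Fix one $(d,L)$-sketch for each level.

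To the type $\tau$ we attach the parameters
\[
b=\max(1,\lambda/4),\qquad\theta=\frac{\min(1,\lambda)}{64},\qquad N=\left\lfloor\frac{n_\tau b}{2\kappa L_2}\right\rfloor,\qquad R_m=\frac{C_3\sqrt d}{m\eps},
\]
where $C_3=C_3(\beta)$ is chosen in Step 2. Note that $b$ divides $L_2$ and that $b\theta=\Theta(\lambda)$. Every user of this type has
\[
2^{\ell_k}-1\ge J(m)(2^\lambda-1)/2\ge\theta J(m)2^{4b},
\]
so the first hypothesis of Lemma~\ref{lem:quant} holds with $J=J(m)$. The vectors quantized in Algorithm~\ref{alg} have norm at most $2C_2\sqrt mR_m$. We may therefore take $j_{\max}\lesssim\Lambda_m:=\log(2d/(m\eps^2))$. We \emph{discard} the type if $N\theta<2(1+j_{\max})^2$. Let $M_L$ be the total mass of the retained types of level $L$, and put
\[
\phi_L=M_L^2/L,\qquad\phi=\sum_L\phi_L,\qquad\pi_L=\phi_L/\phi .
\]
Levels with no retained type are omitted.

\begin{algorithm}[t]
\caption{Distributed mean testing with unknown noise}\label{alg}
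\vspace{0.3em}
Users, given the seed $r$:
\begin{algorithmic}[1]
\State The guard reports whether its vector has norm greater than $10\beta\sqrt{d/m^*}$.
\State Each retained type forms disjoint groups of $N$ users, one for every choice of a \emph{half} in $\{1,2\}$, an index $i\in[\kappa]$, and one of the $L_2/b$ consecutive blocks of $b$ coordinates.
\State Each user in a group truncates its vector to $\tilde V=V\,\mathbf 1(\|V\|\le R_m)$.
\State Each group applies Lemma~\ref{lem:quant} to its block of $\sqrt m\,U_iA_r\tilde V$.
\end{algorithmic}
\vspace{0.5em}
Referee:
\begin{algorithmic}[1]
\State For the first half of each type, concatenate the block estimates into $\hat w_1,\dots,\hat w_\kappa\in\R^{L_2}$.
\State $\hat\nu_\tau\gets\frac1{\kappa\sqrt m}\sum_iU_i^+\hat w_i$ \Comment{$U_i^+$ is the pseudoinverse}
\State $\hat\nu_L\gets\sum_{\tau\text{ of level }L}(M_\tau/M_L)\hat\nu_\tau$; compute $\hat\nu'_L$ likewise from the second halves.
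\State $T\gets\sum_L\pi_L\frac dL\langle\hat\nu_L,\hat\nu_L'\rangle$
\State \Return \textsf{reject} if the guard reports a large norm or $T>\eps^2/20$, and \textsf{accept} otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Step 1: little mass is discarded.}
A discarded type has $(N+1)\theta\lesssim\Lambda_m^2$, and hence $M_\tau\lesssim mL^{5/4}\Lambda_m^2$. For a given $m$ there are $O(\Lambda_m)$ possible values of $\lambda$, because $1/(2J(m))\le\lambda\le d$ and $J(m)\lesssim\Lambda_m$. Summing over the powers of two $m\le\eps^{-2}$, we find that level $L$ loses mass $O(L^{5/4}\log^3(2d)/\eps^2)$. This also covers the guard, whose mass is at most $L/\eps^2$. The levels are powers of two not exceeding $2d$. So Lemma~\ref{lem:phi}(c) and the triangle inequality give
\begin{equation}\label{eq:philarge}
\sqrt\phi\ge\Omega(\sqrt\Phi)-O\big(d^{3/4}\log^3(2d)/\eps^2\big)\gtrsim\sqrt C\,d/\eps^2
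\end{equation}
once $C$ is large.

\paragraph{Step 2: truncation causes little bias.}
By Markov's inequality, the guard's vector is within $10\beta\sqrt{d/m^*}$ of $\mean$ with probability at least $0.99$. Thus the guard causes a false rejection with probability at most $0.01$. If $\|\mean\|>20\beta\sqrt{d/m^*}$, it causes a correct rejection with probability at least $0.99$. From now on we may assume that $m\|\mean\|^2\lesssim d$ for every weight $m$.

Put $\Delta=\max(\eps,\|\mean\|)$ and $\gamma=\Delta^2/\eps^2\ge1$. Then $m\|\mean\|^2\le\gamma$, and a vector $V$ of weight $m$ satisfies
\begin{equation}\label{eq:second}
m\|\E VV^\top\|\lesssim\gamma,\qquad m\,\E\|V\|^2\lesssim d .
\end{equation}
The same bounds hold for $\tilde V$. By the Cauchy--Schwarz and Markov inequalities,
\[
\|\mean-\E\tilde V\|^2\le\|\E VV^\top\|\cdot\Pr[\|V\|>R_m]\lesssim\frac\gamma m\cdot\frac d{mR_m^2}=\frac{\Delta^2}{C_3^2},
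\]
with an implicit constant that depends only on $\beta$. We choose $C_3$ so that $\|\mean-\E\tilde V\|\le\eta\Delta$, where $\eta^2:=\min(1/4,10^{-4}/C_2)$. Since $U_i^+U_i$ is the identity, $\E[\hat\nu_\tau\mid r]=A_r\E\tilde V$. It follows that
\begin{equation}\label{eq:bias}
\E[\hat\nu_L\mid r]=A_r\mean_L,\qquad\|\mean_L-\mean\|\le\eta\Delta,
\end{equation}
for a vector $\mean_L$ that does not depend on $r$.

\paragraph{Step 3: the covariance of the estimates.}
Fix a retained type, and let $w$ be the block handled by a group. We claim that the average of $\E\psi_{J(m)}(\|w\|/\sqrt b)$ over $r$, $i$ and the block is $O(\gamma)$. Let $Z$ be a uniform coordinate of $\sqrt m\,U_iA_r\tilde V$, with $r$ and $i$ uniform. For $p\ge2$, the average of $\E(\|w\|/\sqrt b)^p$ is at most $\E|Z|^p$, by Jensen's inequality.

Suppose that $q>2$. Then $|Z|\le|Z_0|+|Z_1|$, where $Z_0$ and $Z_1$ are the corresponding coordinates of $\sqrt m\,U_iA_r(V-\mean)$ and $\sqrt m\,U_iA_r\mean$. The rows of $U_iA_r$ have bounded norm, so $\E|Z_0|^q\lesssim1$ and $|Z_1|\lesssim\sqrt d$. Lemma~\ref{lem:sketch}(b) gives $\E Z_1^2\lesssim\gamma/d$. As $q\le4$, we get $\E|Z_1|^q\lesssim\gamma$.

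Suppose that $q=2$. Lemma~\ref{lem:sketch}(b) and \eqref{eq:second} give $\E Z^2\lesssim1$. Since $\sqrt{m/d}\,\|\tilde V\|\lesssim1/(\eps\sqrt m)$, they also give
\[
\E|Z|^{5/2}\lesssim2^{s^*/4}(\eps\sqrt m)^{-1/2}\le2^{J(m)/2}.
\]
In both cases the claim follows from \eqref{eq:psi}.

All covariances below are conditional on $r$. That of $\hat w_i$ is block diagonal with $L_2/b$ blocks, and $\|\E ww^\top\|\lesssim\gamma$ for every $r$, $i$ and block. By Lemma~\ref{lem:quant} and the claim, its squared Frobenius norm is $O(L_2\gamma^2/(N\theta)^2)$ on average over $r$ and $i$. A retained type has $N\ge1$, so $N\theta\gtrsim n_\tau\lambda/(\kappa L_2)$. As $\|U_i^+\|\le2$, the covariance $\Sigma_\tau$ of $\hat\nu_\tau$ obeys
\[
\big(\E_r\|\Sigma_\tau\|_F^2\big)^{1/2}\lesssim\frac1{\kappa m}\cdot\frac{\gamma\sqrt{L_2}}{N\theta}\lesssim\frac{\gamma L^{3/2}}{M_\tau}.
\]
The covariance of $\hat\nu_L$ is $\Sigma_L=\sum_\tau(M_\tau/M_L)^2\Sigma_\tau$. By Minkowski's inequality it obeys the same bound with $M_L$ in place of $M_\tau$. Set $v_L=\frac dL\|\Sigma_L\|_F$ and $v^2=\sum_L\pi_L^2v_L^2$. Then $\E_rv_L^2\lesssim\gamma^2d^2/\phi_L$, and \eqref{eq:philarge} yields
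\[
\E_rv^2\lesssim\gamma^2d^2/\phi\lesssim\Delta^4/C .
\]
For large $C$, we conclude that $v\le10^{-5}\Delta^2$ with probability at least $0.99$.

\paragraph{Step 4: the test.}
Let $\bar T_L=\frac dL\|A_r\mean_L\|^2$, so that $\bar T:=\sum_L\pi_L\bar T_L=\E[T\mid r]$. The inner product of two independent vectors with mean $\nu$ and covariance $\Sigma$ has variance $\|\Sigma\|_F^2+2\nu^\top\Sigma\nu$. The levels are independent given $r$, and $\pi_Lv_L\le v$, so
\[
\operatorname{Var}(T\mid r)\le\sum_L\pi_L^2(v_L^2+2v_L\bar T_L)\le v^2+2v\bar T .
\]
By Chebyshev's inequality and Step 3, with probability at least $0.98$,
\begin{equation}\label{eq:conc}
|T-\bar T|\le10\sqrt{v^2+2v\bar T}\le\bar T/2+110v\le\bar T/2+0.0011\Delta^2 .
\end{equation}

\paragraph{Case 1: $\mean=\bm0$.}
Here $\Delta=\eps$. By \eqref{eq:bias} and Lemma~\ref{lem:sketch}(a), $\E_r\bar T\le10^{-4}\eps^2$. So $\bar T\le\eps^2/100$ with probability at least $0.99$, and then \eqref{eq:conc} gives $T<\eps^2/20$.

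\paragraph{Case 2: $\|\mean\|\ge\eps$.}
Here $\|\mean_L\|\ge\Delta/2$. By Lemma~\ref{lem:sketch}(a), the levels with $\bar T_L<\Delta^2/4$ have expected total $\pi$-weight at most $1/200$. With probability at least $0.99$ their weight is at most $1/2$, so that $\bar T\ge\Delta^2/8$. Then \eqref{eq:conc} gives $T>\eps^2/20$.

\medskip
In either case the error probability, including that of the guard, is at most $0.04$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
When the noise is unknown, the adversary can remove from it exactly the variance that a random signal adds. Each user's observation then has the same law under both hypotheses, and only correlations between users carry information. We analyze this construction with an extra random scale, which will account both for sample sizes and for heavy tails.

\paragraph{The experiment.}
Put $\rho:=50\eps/\sqrt d$. User $k$ draws a scale $\sigma_k\ge0$ from a fixed law with finite support, draws $Z_k\in\R^d$, and encodes the pair $(\sigma_k,Z_k)$ in $\ell_k$ bits. Under the null, $Z_k\sim\cG(\bm0,\I_d)$. Under the alternative indexed by an orthogonal projection $\Pi$ and a vector $g\in\R^d$,
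\[
Z_k\sim\cG\big(\rho\sigma_k\Pi g,\ \I_d-\rho^2\sigma_k^2\Pi\big).
\]
The users' draws are independent. Let $Q$ and $P_g$ be the respective laws of the seed together with the messages. We will take $g\sim\cG(\bm0,\I_d)$. If $\Pi$ has rank $d'\ge d/2$, the Chernoff bound $\Pr[\chi^2_{d'}\le\delta d']\le(e\delta)^{d'/2}$ with $\delta=1/300$, and Markov's inequality, give
\begin{equation}\label{eq:prior}
\Pr\big[\rho\|\Pi g\|\ge2\eps\ \text{ and }\ \|g\|^2\le10d\big]\ge0.8 .
\end{equation}

Consider one $\ell$-bit channel. Let $f_{y,\sigma}(z)$ be its probability of sending $y$ on input $(\sigma,z)$. Write $\alpha_{y,\sigma}$ for the standard Gaussian mean of $f_{y,\sigma}$, and $Q(y)=\E_\sigma\alpha_{y,\sigma}$. For $a\ge1$, define
\[
v_{y,a}:=Q(y)^{-1/2}\,\E_\sigma\big[\sigma^af_{y,\sigma}^{(a)}\big]\in\cH_a,\qquad B_a:=\sum_yv_{y,a}\otimes v_{y,a}.
\]
Here and below, terms of probability zero are omitted.

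\begin{lemma}\label{lem:levels}
We have $\|B_a\|\le\E\sigma^{2a}$ and $\tr B_a\le\min\big(4\bar\ell^{\,a},\binom{d+a-1}a\big)\,\E\sigma^{2a}$.
\end{lemma}
\begin{proof}
For $h\in\cH_a$ and a standard Gaussian $Z$, Cauchy--Schwarz gives
\[
\langle v_{y,a},h\rangle^2=\frac{\big(\E[\sigma^ah(Z)f_{y,\sigma}(Z)]\big)^2}{Q(y)}\le\E[\sigma^{2a}h(Z)^2f_{y,\sigma}(Z)].
\]
Summing over $y$ bounds the norm, and shows that $\tr B_a\le\dim(\cH_a)\,\E\sigma^{2a}\le d^a\,\E\sigma^{2a}$.

Cauchy--Schwarz also gives $\|v_{y,a}\|_{L^2}^2\le\E_\sigma[\sigma^{2a}\|f^{(a)}_{y,\sigma}\|_{L^2}^2/\alpha_{y,\sigma}]$. Apply Lemma~\ref{lem:herm}(b) with $\delta=1/\ell$. Since $0\le f_{y,\sigma}\le1$ and $\sum_y\alpha_{y,\sigma}=1$, for each $\sigma$ we get
\[
\sum_y\frac{\|f^{(a)}_{y,\sigma}\|_{L^2}^2}{\alpha_{y,\sigma}}\le\ell^a\sum_y\alpha_{y,\sigma}^{(1-\delta)/(1+\delta)}\le\ell^a(2^\ell)^{2\delta/(1+\delta)}\le4\ell^a.\qedhere
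\]
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\Gamma:=2500$. Suppose that numbers $m_k\ge1$, $\lambda_k\in(0,d]$ and $x\in(0,1/2]$ satisfy, for every $k$:
\begin{enumerate}
\item[(i)] $\E\sigma_k^2\le m_k$, and $\rho^2\sigma_k^2\le x$ almost surely;
\item[(ii)] $\tr B_1\le\Gamma m_k\lambda_k$ for every $\ell_k$-bit channel applied to $(\sigma_k,Z_k)$;
\item[(iii)] $xd\le\Gamma$ and $xd\,\bar\ell_k\le\Gamma\lambda_k$.
\end{enumerate}
If $\zeta:=\rho^2\sqrt{\Phi(\bm m,\bm\lambda)}$ is below a suitable absolute constant, then for every protocol with $s$ shared bits there is a projection $\Pi$ of rank at least $d/2$ such that $d_{\rm TV}(\E_gP_g,Q)\le1/10$.
\end{proposition}

\begin{proof}
For a given seed, let $B_{k,a}$ be the operators of user $k$'s channel. Take the top $\lfloor d/2^{s+1}\rfloor$ eigenvectors of $\sum_kB_{k,1}$ for each of the $2^s$ seeds, and let $\Pi$ project onto the orthogonal complement of all these vectors. Its rank is at least $d/2$. It suffices to bound the distance conditionally on the seed, which we now fix.

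Let $P_{k,g}$ and $Q_k$ be the laws of the $k$th message. Define a vector $F(g)$, indexed by pairs $(k,y)$, and a kernel $H$ by
\[
F(g)_{k,y}=\frac{P_{k,g}(y)-Q_k(y)}{\sqrt{Q_k(y)}},\qquad H(g,g')=\langle F(g),F(g')\rangle .
\]
By Lemma~\ref{lem:herm}(a), $F=\sum_{a\ge1}F_a$, where $F_a$ has entries $\rho^a\Pi_av_{k,y,a}$. Thus $K_a:=\E F_aF_a^\top$ has the same nonzero eigenvalues as $\rho^{2a}\Pi_a(\sum_kB_{k,a})\Pi_a$. By (i) and Lemma~\ref{lem:phi}(b),
\begin{equation}\label{eq:basic}
\rho^{2a}\E\sigma_k^{2a}\le\rho^2m_kx^{a-1},\qquad\rho^2\sum_km_k\lambda_k\le\zeta\sqrt d .
\end{equation}
We control the low moments of $H$ by hypercontractivity, and the high ones by truncation.

\paragraph{Step 1: each degree.}
We claim that
\begin{equation}\label{eq:ka}
\|K_a\|_F\le2\Gamma\zeta\,(\Gamma/\sqrt d)^{a-1}\qquad(a\ge1).
\end{equation}
Let $c_i=\sum_km_k\min(1,\lambda_k/i)$. On any subspace of dimension $i$, the trace of $B_{k,1}$ is at most $m_k\min(i,\Gamma\lambda_k)$. So the $i$th largest eigenvalue of $\sum_kB_{k,1}$ is at most $\Gamma c_i$. By the choice of $\Pi$, and since $c_i\le2c_{2i}$,
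\[
\|K_1\|_F^2\le\rho^4\Gamma^2\sum_{i>d/2^{s+1}}c_i^2\le4\Gamma^2\zeta^2 .
\]
For $a\ge2$, combine $\|B\|_F^2\le\|B\|\tr B$ with Lemma~\ref{lem:levels}, (iii) and \eqref{eq:basic}:
\[
\|K_a\|_F\le2\rho^2\sum_km_k\,(x\bar\ell_k)\big(x\bar\ell_k^{1/2}\big)^{a-2}\le2\rho^2\sum_km_k\frac{\Gamma\lambda_k}d\Big(\frac\Gamma{\sqrt d}\Big)^{a-2}\le2\zeta\Big(\frac\Gamma{\sqrt d}\Big)^{a-1}.
\]

\paragraph{Step 2: low moments.}
Let $g,g'$ be independent standard Gaussians. The polynomial $\langle F_a(g),F_{a'}(g')\rangle$ has degree at most $a+a'$, and second moment $\tr(K_aK_{a'})\le\|K_a\|_F\|K_{a'}\|_F$. For $1\le t\le\sqrt d/(4\Gamma)$, Lemma~\ref{lem:herm}(c) and \eqref{eq:ka} give
\begin{equation}\label{eq:low}
\|H\|_{L^t}\le\Big(\sum_{a\ge1}\sqrt{t^a\|K_a\|_F}\Big)^2\le2\Gamma\zeta t\Big(\sum_{a\ge1}2^{-(a-1)}\Big)^2=8\Gamma\zeta t .
\end{equation}

\paragraph{Step 3: truncation.}
By (ii), Lemma~\ref{lem:levels} and \eqref{eq:basic},
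\[
\E\|F\|^2=\sum_a\tr K_a\le\rho^2\sum_km_k\left[\Gamma\lambda_k+\sum_{a\ge2}x^{a-1}\min\left(4\bar\ell_k^{\,a},\binom{d+a-1}a\right)\right].
\]
If $x\bar\ell_k\le1/2$, the inner sum is at most $8x\bar\ell_k^2$. Otherwise $1/x\le4x\bar\ell_k^2$, and the sum is at most $x^{-1}(1-x)^{-d}\le4^{\Gamma+1}x\bar\ell_k^2$, because $(1-x)^{-1}\le4^x$ on $[0,1/2]$. By (iii), $x\bar\ell_k^2\le\Gamma\lambda_k$. Hence $\E\|F\|^2\lesssim\zeta\sqrt d$.

Let $\mathcal E$ be the set of $g$ with $\|F(g)\|^2\le100\,\E\|F\|^2$. It has probability at least $0.99$. On $\mathcal E\times\mathcal E$ we have $|H|\lesssim\zeta\sqrt d$, which is $O(\zeta t)$ when $t>\sqrt d/(4\Gamma)$. Together with \eqref{eq:low}, this gives an absolute constant $C_4$ such that
\[
\|H\,\mathbf 1_{\mathcal E\times\mathcal E}\|_{L^t}\le C_4\zeta t\qquad\text{for all }t\ge1 .
\]

\paragraph{Step 4: the chi-square distance.}
The messages are independent given $g$, so
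\[
\E_Q\left[\frac{dP_g}{dQ}\frac{dP_{g'}}{dQ}\right]=\prod_k\Big(1+\sum_yF(g)_{k,y}F(g')_{k,y}\Big)\le e^{H(g,g')},
\]
where we used that each factor is nonnegative. Let $P_{\mathcal E}=\E[P_g\mid g\in\mathcal E]$. Expanding the exponential and using $t^t\le e^tt!$,
\[
\chi^2(P_{\mathcal E}\,\|\,Q)\le\frac1{0.99^2}\sum_{t\ge1}\frac{(C_4\zeta t)^t}{t!}\le\frac1{0.99^2}\sum_{t\ge1}(eC_4\zeta)^t\le0.01
\]
for small $\zeta$. Therefore $d_{\rm TV}(\E_gP_g,Q)\le0.01+\frac12\sqrt{0.01}<1/10$.
\end{proof}

Our first application uses deterministic scales.

\begin{corollary}[Nearly spherical Gaussians]\label{cor:gauss}
There is an absolute constant $c>0$ with the following property. Suppose that $m_k\le\eps^{-2}$ for all $k$, and
\[
\frac{\Phi(\bm m,\bar{\bm\ell})}{d^2}+\frac1d\sum_km_k(m_k-1)\le\frac c{\eps^4}.
\]
Then no protocol with error $1/10$ distinguishes $\cG(\bm0,\I_d)$ from all $\cG(\mean,\Sigma)$ with $\|\mean\|\ge\eps$ and $(1-\rho^2)\I_d\preceq\Sigma\preceq\I_d$.
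\end{corollary}
\begin{proof}
Take $\sigma_k=\sqrt{m_k}$, $\lambda_k=\bar\ell_k$ and $x=\rho^2\max_km_k\le\Gamma/d$. Conditions (i) and (iii) are immediate, and (ii) follows from Lemma~\ref{lem:levels}. We have $\zeta\le\Gamma\sqrt c$. Lemma~\ref{lem:phi}(b) gives $x\le\zeta\sqrt d$, so $x^3\le\Gamma\zeta^2$, and $x\le1/2$ for small $c$.

Suppose that a protocol exists. Fix an $m_k\times m_k$ orthogonal matrix whose first row has all entries $1/\sqrt{m_k}$. It maps $m_k$ independent samples from $\cG(\mean,\Sigma)$ to one vector from $\cG(\sqrt{m_k}\mean,\Sigma)$ and $m_k-1$ vectors from $\cG(\bm0,\Sigma)$, all independent. In our experiment, let user $k$ append $m_k-1$ private standard Gaussian vectors to $Z_k$, invert this map, and run the given encoder. Let $\Pi$ be the projection that Proposition~\ref{prop:lower} provides for the resulting protocol.

Under the null, this simulates $\cG(\bm0,\I_d)$ exactly. Under the alternative, compare it with true samples from $G_g:=\cG(\rho\Pi g,\I_d-\rho^2\Pi)$. After the orthogonal map the means agree. The variances differ only on the range of $\Pi$: by $(m_k-1)\rho^2$ for the first vector, and by $\rho^2$ for each of the others. Two univariate Gaussians with equal means and variances $u,u'\in[1/2,1]$ have Kullback--Leibler divergence at most $2(u-u')^2$. The total divergence is therefore at most
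\[
2d\rho^4\sum_k\big((m_k-1)^2+(m_k-1)\big)=2d\rho^4\sum_km_k(m_k-1)\le2\Gamma^2c .
\]
By Pinsker's inequality, for small $c$ the simulation is within $1/10$ of the truth in total variation, for every $g$. So the protocol rejects $G_g$ with probability at most $0.1+0.1+0.1$ on average over $g$. But by \eqref{eq:prior}, this average must be at least $0.8\cdot0.9$.
\end{proof}

\section{Finite variance}
For $q=2$, the adversary can divide the variance equally among many scales. For an integer $J\ge1$, let
\begin{equation}\label{eq:scales}
\Pr[\sigma=2^j]=\frac{4^{-j}}{2J}\quad(j\in[J]),\qquad\sigma=0\ \text{ otherwise}.
\end{equation}
Then $\E\sigma^2=1/2$. The next lemma is the source of the quantity $\lambda(\ell,J)$. It expresses that each possible message is informative about only a few neighboring scales.

\begin{lemma}\label{lem:trace}
Under \eqref{eq:scales}, every $\ell$-bit channel has $\tr B_1\le6\ln(1+6\cdot2^\ell/J)$.
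\end{lemma}
\begin{proof}
We use the standard level-one inequality: if $f\colon\R^d\to[0,1]$ has Gaussian mean $\alpha$, then $\|f^{(1)}\|_{L^2}\le\alpha\sqrt{2\ln(1/\alpha)}$. Indeed, for $u=\E[Zf(Z)]/\alpha$, Jensen's inequality gives $e^{\|u\|^2}\le\E[e^{\langle u,Z\rangle}f(Z)]/\alpha\le e^{\|u\|^2/2}/\alpha$.

Fix a message $y$, and write $\alpha_j=\alpha_{y,2^j}$. If all $\alpha_j$ vanish, $y$ contributes nothing. Otherwise put
\[
t_j=2^j\Big(\sum_{i\in[J]}4^{-i}\alpha_i\Big)^{1/2},\qquad u_{y,j}=\frac{\alpha_j}{\max(1,t_j)} .
\]
Then $\sum_j\alpha_j/t_j^2=1$. By the level-one inequality and Cauchy--Schwarz,
\[
J\|v_{y,1}\|_{L^2}^2\le\Big(\sum_j\frac{\alpha_j}{t_j}\sqrt{\ln\frac1{\alpha_j}}\Big)^2\le\Big(\sum_j\frac{\alpha_j\max(1,t_j)}{t_j^2}\Big)\Big(\sum_ju_{y,j}\ln\frac1{u_{y,j}}\Big).
\]
The $t_j$ double with $j$, so the first factor is at most $1+\sum_{t_j>1}1/t_j\le3$. Moreover $u_{y,j}\le\min(t_j^2,1/t_j)$, which gives $\sum_j\sqrt{u_{y,j}}\le6$.

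Now sum over $y$. Since $\sum_y\alpha_{y,2^j}=1$ for each $j$, the total $U=\sum_{y,j}u_{y,j}$ is at most $J$. By Jensen's inequality,
\[
\sum_{y,j}u_{y,j}\ln\frac1{u_{y,j}}\le2U\ln\frac{\sum_{y,j}\sqrt{u_{y,j}}}U\le2U\ln\Big(1+\frac{6\cdot2^\ell}U\Big)\le2J\ln\Big(1+\frac{6\cdot2^\ell}J\Big),
\]
where the last step uses that the preceding expression increases with $U$.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:var}, general form]\label{thm:vargen}
There are absolute constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $m_k\le\eps^{-2}$ and $\lambda_k=\lambda(\ell_k,J_\eps+s^*)$. If $\Phi(\bm m,\bm\lambda)\ge Cd^2/\eps^4$, some protocol tests $\cP_2$.
\item[(b)] Let $m_k=1$ and $\lambda_k=\lambda(\ell_k,J_\eps)$. If $\Phi(\bm m,\bm\lambda)\le cd^2/\eps^4$, no protocol tests $\cP_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Round each $m_k$ down to a power of two, and let $V_k$ be the average of that many samples. Since $J(m)\le J_\eps+s^*$, Proposition~\ref{prop:upper} applies with $\beta=1$.

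(b) By \eqref{eq:lambda}, $\bar\ell_k\le J_\eps\lambda_k$. If $\eps>2^{-16}$, then $J_\eps\le17$ and the claim follows from Corollary~\ref{cor:gauss}. Assume $\eps\le2^{-16}$, and give every user the scale law \eqref{eq:scales} with $J=\lfloor\frac12\log(1/\eps)\rfloor\ge J_\eps/3$. Take $x=\rho^24^J\le\Gamma\eps/d\le1/2$. Condition (i) of Proposition~\ref{prop:lower} is clear, and (iii) holds because $\eps J_\eps\le1$. For (ii), Lemmas~\ref{lem:levels} and~\ref{lem:trace} give
\[
\tr B_1\le\min\big(d,\,6\ln(1+18\cdot2^{\ell_k}/J_\eps)\big)\le108\lambda_k .
\]
Given a protocol for $\cP_2$, run it on the samples $X_k=\sigma_kZ_k$, and let $\Pi$ be as in the proposition. Under the null, the samples are i.i.d.\ with mean zero and covariance $\I_d/2$. Under the alternative they are i.i.d.\ with mean $\rho\Pi g/2$, and
\[
\E X_kX_k^\top\preceq\tfrac12(1+x\|g\|^2)\,\I_d .
\]
On the event in \eqref{eq:prior} we have $x\|g\|^2\le25000\eps<1$. Their law then belongs to $\cP_2$, and its mean has norm at least $\eps$. So the protocol rejects with probability at least $0.72$ under $\E_gP_g$, and at most $0.1$ under $Q$. This contradicts the proposition.
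\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Both bounds follow from Theorem~\ref{thm:vargen} and Lemma~\ref{lem:phi}(a). Since $\lambda\,\mathsf N(\lambda)$ is nondecreasing, their ratio is at most a constant times
\[
\frac{\lambda(\ell,J_\eps)}{\lambda(\ell,J_\eps+s^*)}\le1+\frac{s^*}{J_\eps}\le1+2\log d .
\]
The middle expression is bounded when $s=O(J_\eps)$ or $s\ge2\log d$. It remains to treat $\ell\ge2\log\log(4d)$ with $s^*>J_\eps$. There $J_\eps+s^*\le4\log d\le4\cdot2^{\ell/2}$. By \eqref{eq:lambda}, $\lambda(\ell,J_\eps+s^*)\ge\bar\ell/8$, while $\lambda(\ell,J_\eps)\le2\bar\ell$.
\end{proof}

\section{Putting it all together: Theorems~\ref{thm:main} and~\ref{thm:all}}
One protocol is still missing. A user with two or more samples can estimate $\|\mean\|^2$ without bias on its own, whatever the noise. This accounts for the term $m_k(m_k-1)$.

\begin{theorem}[Theorem~\ref{thm:all}, restated]
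Let $q\in(2,4]$, $\ell_k\in[d]$ and $m_k\le\eps^{-2}$, and put $\Psi=\Phi(\bm m,\bm\ell)/d^2+\sum_km_k(m_k-1)/d$. Testing $\cP_q$ is possible if $\Psi\ge C_q/\eps^4$, and impossible if $\Psi\le c/\eps^4$.
\end{theorem}
\begin{proof}
Impossibility follows from Corollary~\ref{cor:gauss}. For the other direction, one of the two terms of $\Psi$ is at least $C_q/(2\eps^4)$.

\paragraph{Case 1: the first term is large.}
Round each $m_k$ down to a power of two, and let $V_k$ be the average of that many samples. By Lemma~\ref{lem:avg} and \eqref{eq:lambda}, Proposition~\ref{prop:upper} applies with $\beta=5$.

\paragraph{Case 2: the second term is large.}
One user with the largest sample size $m^*$ reports whether its sample average has norm above $10\sqrt{d/m^*}$, in which case the referee rejects. As in Step 2 of Proposition~\ref{prop:upper}, this adds at most $0.01$ to the error and lets us assume $\|\mean\|\le20\sqrt{d/m^*}$.

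For every other user with $m_k\ge2$, let $h_k$ be the largest power of two not exceeding $m_k/2$. The user forms the averages $\mean+\xi$ and $\mean+\xi'$ of two disjoint batches of $h_k$ samples, and computes the scalar
\[
V_k=\langle\mean+\xi,\mean+\xi'\rangle/\sqrt d,\qquad\E V_k=\|\mean\|^2/\sqrt d .
\]
Lemma~\ref{lem:avg} and Minkowski's inequality give $\big\|\,\|\xi'\|\,\big\|_{L^q}\le5\sqrt{d/h_k}$. Applying the lemma again, conditionally on $\xi'$, we get $\|\langle\xi,\xi'\rangle\|_{L^q}\le25\sqrt d/h_k$. Also $\|\langle\mean,\xi+\xi'\rangle\|_{L^q}\le10\|\mean\|/\sqrt{h_k}\le200\sqrt d/h_k$. Hence $\|V_k-\E V_k\|_{L^q}\le225/h_k$.

Apply Proposition~\ref{prop:upper} in dimension one, with no seed, one-bit messages, $\beta=225$, threshold $\eps'=\eps^2/\sqrt d$, and weights $h_k^2\le(\eps')^{-2}$. In this instance $\Phi\ge(\sum_kh_k^2)^2$, so it suffices that $\sum_kh_k^2$ exceed a large multiple of $(\eps')^{-2}=d/\eps^4$. This holds for large $C_q$, because
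\[
\sum_kh_k^2\ge\frac1{16}\Big(\sum_{k=1}^nm_k(m_k-1)-\eps^{-4}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m_k=1$ and $\ell_k=\ell$. By Lemma~\ref{lem:phi}(a), $\Psi=\Theta\big(n^2\ell^2/(d^2\max(d/2^s,\ell))\big)$. Now apply Theorem~\ref{thm:all} and Corollary~\ref{cor:gauss}.
\end{proof}

\begin{remark}\label{rem:compare}
Let $\ell_k\in[d]$ and $L=\max(d/2^{\lfloor s/28\rfloor},\max_k\ell_k)$. Theorem 1.4 of \cite{CN26} asks for a partition of the users into $K$ parts. Each part must have $\Omega(L)$ bits in total, and the least sample sizes $m^{(j)}=O(\eps^{-2})$ of the parts must satisfy
\[
\frac1K\sum_{j\ne j'}\sqrt{m^{(j)}m^{(j')}}\gtrsim\frac d{\eps^2\sqrt L}.
\]
By Cauchy--Schwarz, the left side is at most $\sum_jm^{(j)}$. After capping each $m_k$ at $\lfloor\eps^{-2}\rfloor$, we get $\sum_km_k\ell_k\gtrsim d\sqrt L/\eps^2$. Lemma~\ref{lem:phi}(b) then gives $\Phi(\bm m,\bm\ell)\gtrsim d^2/\eps^4$. So that condition implies ours, up to the value of the constant.
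\end{remark}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For an integer $L\ge1$, we have $1/L\le\sum_{i\ge L}i^{-2}\le2/L$. Keeping only the terms $i\ge L$ of $\Phi$ gives (b).

For (a), take $L=\lceil\max(d/2^s,\lambda)\rceil$. The terms $i\ge L$ sum to $\Theta(n^2\lambda^2/L)$. Other terms exist only if $L=\lceil\lambda\rceil\ge2$, and then they sum to at most $n^2\lambda\le2n^2\lambda^2/L$.

For (c), every index $i$ in $\Phi$ exceeds $D/2$. So if $\max(D,\lambda_k)=L$, then $\min(1,\lambda_k/i)\le2\lambda_k/\max(i,L)$. For $L\le L'$,
\[
\sum_{i\ge1}\frac1{\max(i,L)\max(i,L')}\le\frac{2+\ln(L'/L)}{L'} .
\]
Put $z_L=M_L/\sqrt L$. Expanding the square in $\Phi$ and applying Cauchy--Schwarz,
\[
\Phi\le8\sum_{j\ge0}(2+j)2^{-j/2}\sum_Lz_Lz_{2^jL}\lesssim\sum_Lz_L^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
We use two facts about an $a\times a'$ matrix $G$ with independent standard Gaussian entries. First, by \cite[Theorem II.13]{DS01}, with probability at least $1-2e^{-t^2/2}$ every unit vector $x$ satisfies
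\begin{equation}\label{eq:ds}
\sqrt a-\sqrt{a'}-t\le\|Gx\|\le\sqrt a+\sqrt{a'}+t .
\end{equation}
In particular, if $a\ge16a'$, all singular values lie in $[\sqrt a/2,2\sqrt a]$ except with probability $2e^{-a/32}$.

Second, let $|\cdot|_*$ be a norm on $\R^a$ that is at most the Euclidean norm, and let $g\sim\cG(\bm0,\I_a)$. With probability at least $0.9$, every unit vector $x$ satisfies
\begin{equation}\label{eq:net}
|Gx|_*\le2\big(\E|g|_*+3\sqrt{a'}\big).
\end{equation}
Indeed, for a fixed $x$, Gaussian concentration shows that $|Gx|_*$ exceeds its mean by $3\sqrt{a'}$ with probability at most $e^{-9a'/2}$. A union bound over a $\frac12$-net of the sphere of size $5^{a'}$ gives \eqref{eq:net}.

\paragraph{The matrices $A_r$.}
Let $A_r=G_r/\sqrt d$, with independent Gaussian $G_r\in\R^{L_1\times d}$. Since $L\le2d$ and $S\le2d^2$, inequality \eqref{eq:ds} with $t=10\sqrt d$ shows that all $\|A_r\|$ are $O(1)$ with probability at least $0.9$.

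For $I\subseteq[S]$ with $|I|\ge S/200$, stack the matrices $G_r$, $r\in I$. The result has $|I|L_1\ge C_1\max(S,d)/200$ rows. For large $C_1$, a union bound over the at most $2^S$ sets $I$ shows that, with probability at least $0.9$,
\[
\sum_{r\in I}\|A_rx\|^2\ge\frac{|I|L_1}{4d}\|x\|^2\ge|I|\frac Ld\|x\|^2\qquad\text{for all such $I$ and all $x$.}
\]
Hence, for every $x$, fewer than $S/200$ seeds have $\frac dL\|A_rx\|^2<\|x\|^2$.

For $p\in\{2,5/2\}$, apply \eqref{eq:net} to the stack of all the $G_r$, with $|y|_*=(\sum_r\|y_r\|^p)^{1/p}$. Here $\E|g|_*\le2S^{1/p}\sqrt{L_1}$, so
\begin{equation}\label{eq:outer}
\E_r\|A_rx\|^p\lesssim\big((L/d)^{p/2}+1/S\big)\|x\|^p .
\end{equation}
The four events above hold together with probability at least $0.6$. As $1/S\le L/d$, the case $p=2$ completes (a).

\paragraph{The matrices $U_i$.}
Let $U_i=G'_i/\sqrt{L_2}$, with independent Gaussian $G'_i\in\R^{L_2\times L_1}$. For large $C_1$, their singular values all lie in $[1/2,2]$ except with probability $2\kappa e^{-L_2/32}\le0.1$. For $p\in\{2,5/2\}$, apply \eqref{eq:net} to their stack with the $\ell_p$ norm. We have $\E|g|_*\le2(\kappa L_2)^{1/p}$. By the choice of $\kappa$, also $\sqrt{L_1}\lesssim(\kappa L_2)^{2/5}\le(\kappa L_2)^{1/p}$. So with probability at least $0.7$ the singular value bounds hold and, for all $z$ and both $p$,
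\[
\frac1{\kappa L_2}\sum_i\|U_iz\|_p^p\lesssim\big(\|z\|^2/L\big)^{p/2}.
\]
Taking $z=A_rx$ and using \eqref{eq:outer}, we obtain
\[
\E|Z|^p\lesssim\Big(1+\frac{(d/L)^{p/2}}S\Big)\big(\|x\|^2/d\big)^{p/2}.
\]
For $p=2$ the first factor is at most $2$. For $p=5/2$ it is at most $1+S^{1/4}$, since $d/L\le S$, and it is at most $2$ when $S\ge d^2$. This proves (b).
\end{proof}

\end{document}
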